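# A Converse of the Majorising Principle and an Order Barrier for Newton-like Methods under the γ-Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Newton-like methods given by constant-coefficient formulas in $F$, $F'$ and $F''$ that are exact for linear equations and converge linearly and monotonically on $t^2=0$. Suppose such a method converges in every real Banach space whenever $F''$ satisfies the γ-condition with $\alpha\le 3-2\sqrt2$. We prove that it must then obey the error estimates given by its scalar majorising sequence. Consequently its order is at most $2^k$ if it uses $k$ values of $F$ per step, however many derivative values it uses. In particular, Homeier's third-order method fails for some finite-dimensional equation with $\alpha<3-2\sqrt2$, contrary to a published theorem. We also classify the members of a positive quadrature family that converge under this criterion. The three theorems hold for Kantorovich's criterion as well.

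**AMS subject classifications:** 65J15, 65H10, 47J25

**Key words:** Newton-like method, semilocal convergence, γ-condition, majorising principle, order barrier.

## 1. Introduction

Let $F$ map an open subset $\Omega$ of a real Banach space $X$ into a Banach space $Y$. A semilocal theorem for the equation

$$F(x)=0 \tag{1.1}$$

guarantees the convergence of an iteration from information near the starting point $x_0$. For the Newton method

$$x_{n+1}=x_n+\Delta_n,\qquad \Delta_n=-F'(x_n)^{-1}F(x_n), \tag{1.2}$$

such theorems rest on Kantorovich's majorising principle [1, 2]. The method is applied to a scalar equation with zero $t^*$, and the resulting sequence $\{t_n\}$ satisfies

$$\|x_n-x_0\|\le t_n,\qquad \|x_n-x^*\|\le t^*-t_n. \tag{1.3}$$

Wang & Han [4] used this principle to obtain the best constant $3-2\sqrt2$ in Smale's α-theory [3]. Wang [5] showed that a bound on the second derivative, the γ-condition, can replace analyticity.

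It is natural to ask which faster methods converge under the same criterion. Three third-order methods that need no second derivative are

$$x_{n+1}=x_n-F'(x_n+\tfrac12\Delta_n)^{-1}F(x_n), \tag{1.4}$$

$$x_{n+1}=x_n-2\big[F'(x_n)+F'(x_n+\Delta_n)\big]^{-1}F(x_n), \tag{1.5}$$

$$x_{n+1}=x_n-\tfrac12\big[F'(x_n)^{-1}+F'(x_n+\Delta_n)^{-1}\big]F(x_n), \tag{1.6}$$

studied by Frontini & Sormani [7], Weerakoon & Fernando [8] and Homeier [9], respectively. Lin, Wu, Chen, Liu & Dai [10] state that (1.6) converges and satisfies (1.3) under the γ-condition with $\alpha\le3-2\sqrt2$. However, their scalar sequence can overshoot $t^*$ (Example 3.1). This refutes the estimate, but leaves open whether convergence could be proved in another way, or for another third-order formula of the same kind.

We show that neither is possible. For the methods of Definition 2.2, convergence under the optimal criterion in all Banach spaces **implies** (1.3). We know of no earlier converse of this kind. It follows that such a method has order at most $2^k$ if it uses $k$ values of $F$, which is the order of $k$ Newton steps.

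This barrier differs from the Kung–Traub bound [13], recently proved by Colbrook [14], because derivative values are not counted. With one function value, Jarratt's method [11] has order four, and Brent's scalar methods [12] have arbitrarily high order. Our results do not conflict with semilocal theorems that bound higher derivatives, such as Wang's theorem for the Halley family [6].

Some of the tools are borrowed. Equivariance under non-invertible affine maps and commutation with differentiation are familiar from numerical integration [15, 16]. Hiding a perturbation from the evaluations is the standard device in the theory of maximal order [17].

In Section 2 we prove the converse, the order barrier and a classification of quadrature methods. Section 3 contains numerical examples, and Section 4 summarises the results and their scope.

## 2. Main Results

Let $G(t)=\sum_{j\ge2}\gamma_jt^j$ have non-negative coefficients, $\gamma_2>0$ and radius of convergence $\rho$. Suppose $G'(r)=1$ for some $r\in(0,\rho)$, and put

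$$b=r-G(r),\qquad g(t)=\beta-t+G(t).$$

For $0<\beta\le b$, the function $g$ has a smallest positive zero $t^*\le r$. This is the double zero $r$ exactly when $\beta=b$, and there is no positive zero when $\beta>b$. The γ-condition corresponds to $G(t)=\gamma t^2/(1-\gamma t)$, where $\beta\le b$ means $\alpha=\beta\gamma\le3-2\sqrt2$. Kantorovich's criterion $\beta L\le1/2$ corresponds to $G(t)=Lt^2/2$. We fix any $R\in[r,\rho)$.

**Definition 2.1.** A *problem with parameter* $\beta\in(0,b]$ consists of a point $x_0$ and a $C^2$ operator $F$ on an open set $\Omega$ containing the closed ball $\overline{S(x_0,R)}$, such that

$$\|F'(x_0)^{-1}F(x_0)\|\le\beta,\qquad \|F'(x_0)^{-1}F''(x)\|\le G''(\|x-x_0\|)\quad\text{on }\overline{S(x_0,R)}.$$

The equation $g(t)=0$ on $(-\rho,\rho)$ with $t_0=0$ is itself a problem. We normalise every problem so that

$$x_0=0,\qquad F(x)=x-a-H(x),\qquad H(0)=0,\quad H'(0)=0.$$

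If $\|x\|\le t$, $\|y-x\|\le t'-t$ and $t'\le R$, then integration gives

$$\|H(y)-H(x)\|\le G(t')-G(t),\qquad \|H'(y)-H'(x)\|\le G'(t')-G'(t). \tag{2.1}$$

Comparing the iterations $x\mapsto a+H(x)$ and $t\mapsto\beta+G(t)$ gives the classical fact that $F$ has exactly one zero $x^*$ with $\|x^*\|\le t^*$. The same comparison applies to

$$x=\vartheta\,(a+H(x)),\qquad t=\vartheta\,(\beta+G(t)),\qquad 0<\vartheta<1. \tag{2.2}$$

Their solutions satisfy $\|x_\vartheta^*\|\le t_\vartheta^*<r$ and $\|x^*-x_\vartheta^*\|\le t^*-t_\vartheta^*$, and $t_\vartheta^*\to t^*$ as $\vartheta\to1$.

**Definition 2.2.** A *method* is given by an integer $N$, a set $\Lambda\subset\{0,\dots,N-1\}$ containing $0$, and formulas

$$y_0=x,\qquad y_j=x+v_j\quad(1\le j\le N),\qquad T_F(x)=y_N.$$

Each $v_j$ is a fixed expression in the vectors $F'(x)^{-1}F(y_i)$ with $i\in\Lambda$, $i<j$, and the operators $I$ and $F'(x)^{-1}F'(y_i)$ with $i<j$. The permitted operations are:

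- linear combinations with constant real coefficients;
- products and inverses of operators, and application of an operator to a vector;
- formation of the operator $F'(x)^{-1}F''(y_i)v$, $i<j$, from a vector $v$.

The step is *defined* if its *stage points* $y_j$ lie in $\Omega$ and all the inverses exist. We always assume:

- **(A1)** For $F(t)=t$ on $\mathbb R$, the step is defined and $T_F(t)=0$. We write $y_j=\sigma_jt$.
- **(A2)** For $F(t)=t^2$ on $\mathbb R\setminus\{0\}$, the step is defined and $T_F(t)=qt$ with $0<q<1$. We write $y_j=q_jt$, so $q_j\ne0$.

The method uses $k=|\Lambda|$ function values. The methods (1.2), (1.4), (1.5) and (1.6) have $k=1$ and $q=1/2,\,1/3,\,1/3,\,1/4$. The Chebyshev, Halley and Jarratt methods also qualify with $k=1$.

The *run* of a method is the sequence $x_{n+1}=T_F(x_n)$. We number its stage points consecutively, so that $x_n=y_{nN}$. The run for $g(t)=0$ is denoted by $\{t_n\}$.

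**Definition 2.3.** A method is *sharp* if its run is defined for all $n$ and converges to $x^*$ for every problem with $\beta<b$, and also for the scalar problem $g(t)=0$ with $\beta=b$.

In particular, a method that converges whenever $\beta\le b$ is sharp.

**Lemma 2.1.** *Every method has the following properties.*

1. *Let $P$ be a continuous affine map and $Q$ a bounded linear map. Suppose the steps for $F$ from $x$ and for $\tilde F$ from $Px$ are defined, and $\tilde F\circ P=Q\circ F$ near $y_0,\dots,y_{j-1}$. Then $\tilde y_i=Py_i$ for $i\le j$.*
2. *A defined step is unchanged if $F$ is altered away from its stage points.*
3. *If the starting point, $F$, $F'$ and $F''$ depend jointly continuously on a parameter, then finitely many defined steps remain defined for nearby parameters and vary continuously.*

*Proof.* Differentiate $\tilde F\circ P=Q\circ F$ twice. Induction over the expressions then gives $\tilde v=P'v$ for every vector and $\tilde WP'=P'W$ for every operator, which proves the first assertion. The others follow directly from Definition 2.2. □

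**Lemma 2.2.** *Suppose the method is sharp. If the first $n$ steps are defined for a problem with $\beta\le b$, then $\|x_n\|\le r$.*

*Proof.* Suppose $\|x_n\|>r$. After shrinking $a$ slightly, we may assume $\beta<b$. If $\|x_n\|>R$, removing $x_n$ from $\Omega$ gives a problem with an undefined run.

Otherwise choose a functional $\varphi$ of norm one with $\varphi(x_n)=\|x_n\|$, and put

$$\hat F(x,\xi)=\Big(F(x),\ \xi-\frac{G'(\varphi(x))}{G'(\|x_n\|)}\,\xi\Big)$$

on $X\oplus_1\mathbb R$. On an $\ell_1$-sum, the norm of a bilinear map is the largest norm of its restrictions to pairs of summands. We have $G'(\|x_n\|)>1$ and

$$G''(\|x\|)+G'''(\|x\|)|\xi|\le G''(\|x\|+|\xi|), \tag{2.3}$$

so $\hat F$ is a problem with parameter $\beta$. By Lemma 2.1, its $n$th iterate has first component $x_n$. But $\hat F'$ is singular there, a contradiction. □

We shall contradict Lemma 2.2 whenever (1.3) fails. Additional unknowns will first record the failure, and then amplify it while the run approaches a double zero.

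Let $f$ be either $f(p)=p-b-G(p)$ with $s=r-p$, or $f(p)=p^2$ with $s=p$. Given a system in which $p$ is a linear coordinate, a *register* is a new real unknown $w$, with initial value $0$ and equation

$$\big(1-\theta+\theta f'(p)\big)\,w=\psi. \tag{2.4}$$

The *parameter* $\theta$ lies in $[0,1]$, and the *source* $\psi$ is a smooth function of the earlier unknowns. For the first choice of $f$, the coefficient in (2.4) is $1-\theta G'(p)$.

Appending a register leaves the earlier coordinates of the run unchanged. All operators in a step become block triangular. Their new diagonal entries are independent of $\psi$ and rational in $\theta$, and at $\theta=0$ they are the numbers that occur in (A1). Together with Lemma 2.1, this gives two facts.

- **(R1)** A defined step remains defined for $\theta=0$ and for all but finitely many other $\theta$. It remains defined for $\theta=1$ if the system contains the equation $f(p)=0$ and the step for that scalar equation is defined, since the new diagonal entries are then those of the scalar step.
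- **(R2)** For fixed $\theta$, the value $w(y_j)$ is linear in $\psi$. It is zero if $\psi$ vanishes near $y_0,\dots,y_{j-1}$.

**Lemma 2.3.** *There are constants $c,C>0$ such that the following steps are defined whenever $0<s\le c$.*

1. *For $f(p)=0$, the stage values of $s$ are $sQ_j(s)$, where $Q_j$ is analytic and $Q_j(0)=q_j$. The subsequent values $s_n$ decrease geometrically to $0$.*
2. *For the system $f(p)=0$, $f'(p)z=0$, the stage values of $z$ are $(sQ_j(s))'z$. These multipliers have modulus between $\frac12\min_j|q_j|$ and $C$, and the last lies in $(0,1)$. Moreover $z_n/s_n$ converges to $(1+O(s))z/s$, and the limit is non-zero if $z\neq0$.*
3. *For $f(p)=0$ together with (2.4), where $\psi=0$ and $s\le c(1-\theta)$, we have $|w(y_j)|\le C|w(y_0)|$ and $|w(y_N)|\le\frac12|w(y_0)|$.*

*Proof.* Rescale $s$ so that its starting value is $1$. Up to a constant factor, the equation becomes an analytic perturbation of $t^2=0$ of size $O(s)$. Hence (A2) gives the first assertion.

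The system $f(p)=0$, $(f(p+\lambda z)-f(p))/\lambda=0$ is linearly equivalent to two copies of the scalar equation. Letting $\lambda\to0$ gives the stage values of $z$. The ratio $z_n/s_n$ is therefore multiplied at each step by $1+O(s_n)$, which proves the second assertion.

For the third, divide (2.4) by $1-\theta$. In the rescaled variable, the coefficient of $w$ differs from $1$ by $O(s/(1-\theta))$ in $C^2$ on compact sets. Now apply (A1), continuity and linearity in $w$. □

Below, $|w|$ is the maximum norm when $w$ is a vector of registers.

**Lemma 2.4.** *Suppose a system contains the equation $f(p)=0$, its run and the scalar run are defined for all $n$, and $s_n\to0$ through positive values. Let $u$ be a linear coordinate and $U$ a bounded open interval. Assume that $u(x_m)\in U$ for some $m$, and that $u(y_j)$ converges to a point outside $\overline U$.*

*Then one can append finitely many registers $w_i$ with parameters in $(0,1)$, followed by a register $z$ with parameter $1$, such that the run is defined for all $n$ and*

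$$w_i(y_j)\to0\quad(j\to\infty),\qquad z(x_n)\ne0\quad\text{for all large }n.$$

*Every source has the form*

$$\psi(u,w)+f'(p)\chi(w), \tag{2.5}$$

*where $w$ denotes the earlier registers. For some $\varepsilon>0$ and some compact $U_0\subset U$, these functions satisfy:*

- *(a) $\chi(w)=0$ if $|w|<\varepsilon$, and $\psi(u,w)=0$ if $|w|<\varepsilon$ and $u\notin U_0$;*
- *(b) $\partial_u^2\psi=0$ if $u\notin U$;*
- *(c) $\psi$ and $\chi$ vanish for large $|w|$.*

*Proof.* Call a register *admissible* if it belongs to a finite chain of registers with parameters in $(0,1)$ and sources (2.5) satisfying (a) and (b), for which the whole run is defined. Finitely many such chains can be appended together without changing their values. Every admissible register tends to $0$ along the stage points, by (a), Lemma 2.3 and induction along its chain.

A *test register* has a source of the same kind, but has parameter $0$ or $1$. By (R1) and continuity, its value at any $y_j$ is a limit of values of admissible registers with the same source.

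Suppose some admissible register is non-zero at $x_n$. Let $\nu_n\le nN$ be the largest index such that some admissible register is non-zero at $x_n$ and vanishes at all $y_j$ with $j<\nu_n$. By (R2) and maximality we have:

> $(*)$ An admissible or test register vanishes at $x_n$ if its source vanishes near all $y_j$ with $j<\nu_n$.

We claim that for every $n>m$ the index $\nu_n$ exists and $\nu_n\le\nu_{n+1}$. We also claim that there is a vector $\mu_n$ of admissible registers with

$$\mu_n(y_j)=0\quad(j<\nu_n),\qquad \mu_n(y_j)\ne0\quad(nN\le j<(n+1)N). \tag{2.6}$$

We treat the steps $n\ge m$ in turn. If $\nu_n$ exists, let $\hat u$ be a register as in its definition, and let $\hat U=\mathbb R\setminus\{0\}$. Otherwise $n=m$ by induction, and we take $\hat u=u$ and $\hat U=U$. We build a vector $\mu$ of admissible registers, initially empty, and call a point *marked* if $\hat u\in\hat U$ or $\mu\ne0$ there. Thus $x_n$ is marked.

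Suppose $y_{nN},\dots,y_{nN+j-1}$ are marked, where $1\le j\le N$, and put $y=y_{nN+j}$. Choose a smooth $\chi_1$ with compact support in $\hat U$ and a smooth $\chi_2$ equal to $1$ near $0$, such that $(1-\chi_1(\hat u))\chi_2(\mu)$ vanishes near these marked points. For an affine function $\ell$, consider the test register $w$ with parameter $0$ and source

$$\ell(\hat u)\big[1-(1-\chi_1(\hat u))\chi_2(\mu)\big].$$

This source satisfies (a) and (b). If $\nu_n$ exists, then inductively the source vanishes near all $y_i$ with $i<\nu_n$, and $(*)$ gives $w(x_n)=0$. If $\nu_n$ does not exist, all test registers vanish at $x_n$.

Near the marked points the equation of $w$ is $w-\ell(\hat u)=0$. Lemma 2.1 and (A1) therefore give

$$w(y)=\ell(\hat u(y))-\sigma_j\,\ell(\hat u(x_n)).$$

If $\sigma_j\ne1$, this is non-zero for $\ell=1$. If $\sigma_j=1$ and $y$ is not yet marked, it is non-zero for $\ell(\hat u)=\hat u$. In either case we add to $\mu$ an admissible register that has the same source and is non-zero at $y$. Since $\sigma_N=0$, the last register added is non-zero at $x_{n+1}$. This proves both claims, with $\mu_n=(\hat u,\mu)$.

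Now fix $n>m$ with $s_n\le c$. Choose a smooth function $\chi(\mu_n)$ that vanishes near $\mu_n=0$ and equals $1$ near the points $y_j$ with $nN\le j<(n+1)N$. For some $n'>n+1$, it vanishes near all $y_j$ with $j\ge n'N$. Put $\tilde\mu=(\mu_{n+1},\dots,\mu_{n'-1})$. Choose $\tilde\chi(\tilde\mu)$ that vanishes near $\tilde\mu=0$ and equals $1$ near the points $y_j$ with $(n+1)N\le j<n'N$.

Let $z^{(1)}$ and $z^{(2)}$ be the registers with parameter $1$ and sources $f'(p)\chi$ and $f'(p)\chi\tilde\chi$. By (2.6) and $(*)$,

$$z^{(1)}(x_n)=0,\qquad z^{(2)}(x_{n+1})=0.$$

During step $n$, the equation of $z^{(1)}$ is $f'(p)(z^{(1)}-1)=0$. Hence $z^{(1)}(x_{n+1})\in(0,1)$ by Lemma 2.3.

The register $z=z^{(1)}-z^{(2)}$ is thus non-zero at $x_{n+1}$. Its source $f'(p)\chi(1-\tilde\chi)$ vanishes near every $y_j$ with $j\ge(n+1)N$, so $z$ is non-zero at all later iterates. Finally, the stage values of the registers are bounded, so cutting off the sources for large $|w|$ gives (c) without changing the run. □

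**Lemma 2.5.** *Let $f(p)=p-b-G(p)$. Consider a system whose run is defined for all $n$, with a linear coordinate $p$ and a register $z$ of parameter $1$. Suppose that from some step onwards it contains the equations $f(p)=0$ and $f'(p)z=0$ near all stage points, with $0<s_n\le c$ and $z_n=z(x_n)\ne0$.*

*Then one can append finitely many registers $w_i$ such that the run is defined for all $n$ and*

$$\sum_i|w_i(x_n)|>s_n\qquad\text{for all large }n.$$

*Their sources $\Psi_i$ depend only on $z$ and the new registers, and vanish near the origin. For any two of these variables $\xi,\xi'$, we have everywhere*

$$\sum_i|\partial_\xi\partial_{\xi'}\Psi_i|\le G''(0). \tag{2.7}$$

*Proof.* Apply Lemma 2.4 to the equation $p^2=0$, started at $p=1$, with $u=p$. Take for $U$ an interval that contains some $q^m$ and has closure in $(0,\frac12\min_j|q_j|)$. We obtain a *model system*

$$p^2=0,\qquad (1-\theta_i+2\theta_ip)\,w_i=\psi_i(p,w_1,\dots,w_{i-1}),\quad 1\le i\le K, \tag{2.8}$$

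where $\theta_i\in(0,1)$ for $i<K$ and $\theta_K=1$. Its last register is eventually non-zero, and the others tend to $0$. After a cut-off for large $|p|$, each $\psi_i$ has compact support, and $\partial_p^2\psi_i=0$ for $p$ near $0$.

Put $A=G''(r)/2$. For a large $n$, append to the given system the following copy of the model:

$$\big(1-\theta_i'G'(p)\big)w_i=\frac{A\lambda_is_n^2}{\theta_i}\,\psi_i\Big(\frac z{z_n},\frac{w_1}{\lambda_1s_n},\dots,\frac{w_{i-1}}{\lambda_{i-1}s_n}\Big). \tag{2.9}$$

Here $\theta_K'=1$, so the last register has the same diagonal entries as $z$. For $i<K$, use (R1) to choose $\theta'_i$ such that the first $n$ steps are defined and

$$1-\theta_i'=(1+o(1))\,As_n(1-\theta_i)/\theta_i\qquad(n\to\infty).$$

Since $z_n/s_n$ has a non-zero limit, we can fix $\lambda_1,\dots,\lambda_K>0$ successively, independently of $n$, so small that this copy satisfies (2.7).

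At every stage point before $x_n$ we have $z/z_n\notin U$. For the late steps this follows from the lower bound on the multipliers in Lemma 2.3 and the decrease of $|z_n|$. For the finitely many early steps, $z/z_n$ is zero or large. Hence the registers (2.9) vanish at $x_n$.

From $x_n$ onwards use the variables $\hat s=s/s_n$, $\hat z=z/z_n$ and $\hat w_i=w_i/(\lambda_is_n)$, which start at $(1,1,0)$. After multiplication by constants, their equations converge as $n\to\infty$, in $C^2$ on compact sets, to

$$\hat s^2=0,\qquad \hat s\hat z=0,\qquad (1-\theta_i+2\theta_i\hat s)\hat w_i=\psi_i(\hat z,\hat w_1,\dots,\hat w_{i-1}).$$

The run of this triangular system is defined. By Lemma 2.1 it is the run of (2.8), with $\hat s=\hat z=p$.

Fix $n_1$ so large that, after $n_1$ steps of the model, $w_K\ne0$ and

$$C|w_i|<\varepsilon,\qquad Cq^{n_1}<\inf U,\qquad q^{n_1}<cA(1-\theta_i)/\theta_i\qquad(i<K).$$

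For large $n$, continuity shows that the steps up to $x_{n+n_1}$ are defined and that the corresponding inequalities hold there. By Lemma 2.3 and property (a), all later steps are defined and all sources in (2.9) vanish near their stage points. Moreover, $|w_K|/s$ at $x_{n+n_1}$ has a positive limit as $n\to\infty$. Lemma 2.3 now gives

$$\lim_{l\to\infty}|w_K(x_l)|/s_l\ge\delta,$$

where $\delta>0$ is independent of the large index $n$.

Append more than $1/\delta$ such copies, for different indices $n$. They do not affect one another. The only derivative in (2.7) shared by different copies is $\partial_z^2$, and for each copy it vanishes unless $|z/z_n|$ lies in a fixed compact subset of $(0,\infty)$. For widely separated indices these ranges of $z$ are disjoint, so (2.7) still holds. □

**Theorem 2.1.** *Suppose a method of Definition 2.2 is sharp. Then for every problem with $\beta\le b$ and every $n$ for which $x_n$ is defined,*

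$$\|x_n-x_0\|\le t_n,\qquad \|x_n-x^*\|\le t^*-t_n.$$

*The same holds if both the hypothesis and the conclusion are restricted to finite-dimensional spaces.*

*Proof.* Suppose one of the inequalities fails at $n=m$. By continuity, the corresponding inequality between the runs of the two equations (2.2) fails for some $\vartheta<1$. Both equations are problems with parameter $\vartheta\beta<b$, so both runs are defined and converge.

Their stage points converge too. Indeed, the limits are regular zeros, and by (A1) the step from a regular zero is defined and has all its stage points at that zero.

*Step 1: embedding in a system with a double zero.* Let $\|\varphi\|\le1$, and consider the system

$$\begin{aligned} t&=\vartheta(\beta+G(t)), & x&=\vartheta(a+H(x)),\\ u&=\tfrac{1-\vartheta}2\big[\beta+G(t)-\varphi(a+H(x))\big], & p&=b+G(p)-\eta\,\Phi(u), \end{aligned} \tag{2.10}$$

started at the origin. For now we take $\eta=0$. The system is then linearly equivalent to the product of the two equations (2.2), the equation $f(p)=0$ and the linear equation

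$$u-\tfrac{1-\vartheta}{2\vartheta}\,(t-\varphi(x))=0.$$

Its run is therefore defined, and the last relation holds at all stage points. Consequently $u(y_j)\to u^*$, where $u^*\ge0$ because $\|x_\vartheta^*\|\le t^*_\vartheta$.

If the first inequality fails, let $\varphi$ norm the $m$th iterate $x_m$ of (2.2). The $m$th value of $u$ is then negative. If the second fails, let $\varphi$ norm $x_\vartheta^*-x_m$. The $m$th value of $u$ then exceeds $u^*$.

In either case, choose a bounded open interval $U$ about this value, with closure disjoint from $[0,u^*]$. Choose a smooth $\Phi$ that vanishes near $[0,u^*]$, with $0\le\Phi''\le1$ everywhere and $\Phi''=1$ on $U$.

*Step 2: recording and amplification.* By sharpness and Lemma 2.2, the values $s_n=r-p_n$ tend to $0$ and are non-negative. They are positive because $f'(p_n)\ne0$. Apply Lemma 2.4 to obtain registers $w_i$, with parameters $\theta_i<1$, and $z$.

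Choose $n_0$ such that $u\notin U$ and $\Phi(u)=0$ near all stage points from the $n_0$th iterate onwards, and such that at this iterate

$$C|w|<\varepsilon,\qquad 0<s<c\min_i(1-\theta_i),\qquad z\ne0.$$

Now take $\eta\in(0,G''(0)]$ so small that the first $n_0$ steps remain defined and these inequalities persist. The coordinates $t,x,u$ do not depend on $\eta$. By Lemma 2.3, all later steps are defined, and $\Phi$ and the sources vanish near their stage points.

Next, rescale the registers $w_i$ and $z$ successively by small positive factors. By (c), we can make all first and second derivatives of the functions $\psi$ and $\chi$ in (2.5) as small as we wish on $|u|\le R$. The smallness required is specified in Step 3.

Finally, append the registers of Lemma 2.5.

*Step 3: verification of Definition 2.1.* Use $e=p-t-u$ as a coordinate in place of $p$. Its equation is

$$e=b-\beta+G(p)-G(t)+\tfrac{1-\vartheta}2\big[\beta+G(t)+\varphi(a+H(x))\big]-\eta\Phi(u).$$

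Put

$$M_0=\max\{|t|,\|x\|\},\qquad M=M_0+|u|+|e|,$$

and let $W$ be the sum of the absolute values of all registers. We give the whole space the norm $M+W$, and note that $|p|\le M$.

Write each register equation as $w=\theta G'(p)w+\text{source}$. The whole system then has the form $\zeta=\mathcal H(\zeta)$ on an open set containing the closed ball of radius $R$. We have $\mathcal H'(0)=0$ and

$$\|\mathcal H(0)\|=\vartheta\beta+\tfrac{1-\vartheta}2(\beta-\varphi(a))+b-\beta+\tfrac{1-\vartheta}2(\beta+\varphi(a))=b.$$

It remains to show that $\|\mathcal H''\|\le G''(M+W)$ on this ball. The norm is an $\ell_1$-sum, so it suffices to test pairs of the following vectors: the vectors $(t,x)=(1,h)$ with $\|h\|\le1$, and the unit vectors of $u$, $e$ and the registers. We call a test vector *basic* if it does not belong to a register.

Consider first two basic vectors and the components $t,x,u,e$ of $\mathcal H''$. Since $G$ has non-negative coefficients,

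$$|G''(p)-G''(t)|\le G''(M)-G''(M_0).$$

For two vectors of the form $(1,h)$, use this together with $|\xi-\xi'|+|\xi+\xi'|=2\max\{|\xi|,|\xi'|\}$. The norm of these components is at most

$$\vartheta G''(M_0)+(1-\vartheta)G''(M_0)+G''(M)-G''(M_0)=G''(M).$$

For the pair $(u,u)$ it is

$$|G''(p)-\eta\Phi''(u)|\le G''(M)-\eta\Phi''(u), \tag{2.11}$$

and for the other basic pairs it is $|G''(p)|\le G''(M)$.

For two basic vectors, the register components contribute at most

$$G'''(M)\Big(\sum\theta|w|+\sum|\chi|\Big),$$

where the sums run over all registers, and in addition $\sum|\partial_u^2\psi|$ for the pair $(u,u)$. The functions $\chi$ vanish at $0$ and depend only on the registers $w_i$ from Lemma 2.4. The rescaling in Step 2 can therefore ensure that

$$\sum|\chi|\le\sum_i(1-\theta_i)|w_i|.$$

By (b), it can also ensure that $\sum|\partial_u^2\psi|\le\eta\Phi''(u)$. With (2.11) and (2.3), the total is at most $G''(M)+G'''(M)W\le G''(M+W)$.

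For a basic vector and a register with parameter $\theta$, the term $\theta G'(p)w$ contributes at most $\theta G''(M)$. The sources contribute only if the register is one of the $w_i$ from Lemma 2.4. The rescaling makes that contribution at most $(1-\theta_i)G''(0)$.

For two registers, only the sources contribute. The sources from Lemmas 2.4 and 2.5 depend on disjoint sets of registers. Their contribution is at most $G''(0)$, by the rescaling in the first case and by (2.7) in the second.

The system is thus a problem with parameter $b$, and its run is defined. By Lemma 2.5, the norm of its $n$th iterate is greater than $p_n+s_n=r$ for large $n$. This contradicts Lemma 2.2. Only finitely many coordinates were added to $X$, so the finite-dimensional statement follows as well. □

We say that a method has *order* $\kappa$ if $T_F(t)-\zeta=O(|t-\zeta|^\kappa)$ for every real analytic scalar function $F$ with a simple zero $\zeta$.

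**Theorem 2.2.** *Suppose a method of Definition 2.2 uses $k$ function values, has order $\kappa$, and is sharp in finite-dimensional spaces. Then $\kappa\le2^k$. Equality is attained by the sharp method consisting of $k$ Newton steps.*

*Proof.* The function $T_g(t)-t^*$ is analytic in $(t,\beta)$ near $(0,0)$, and vanishes to order at least $\kappa$ along $t=t^*(\beta)$. Hence

$$t^*-t_1=O(\beta^\kappa)\qquad(\beta\to0). \tag{2.12}$$

Write $\Lambda=\{0=j_1<\dots<j_k\}$ and $j_{k+1}=N$. We construct a system

$$\xi_1=1,\qquad \xi_{i+1}=\psi_i(\xi_i),\quad 1\le i\le k,$$

with solution $(1,\dots,1)$, such that $\xi_i(y_j)=0$ for $j\le j_i$ in the first step from the origin. This step is defined by triangularity and (A1), and the requirement holds for $i=1$.

Given the first $i$ equations, choose a smooth compactly supported $\psi_i$ that is $0$ near $0$, is $1$ near $1$, and is locally constant near each of $\xi_i(y_0),\dots,\xi_i(y_N)$. All operators in the step are then block diagonal with respect to $\xi_{i+1}$. By induction over the stages, the function values at $y_{j_1},\dots,y_{j_i}$ have last component zero. Hence $\xi_{i+1}(y_j)=0$ for $j\le j_{i+1}$.

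Now multiply $\xi_i$ by $\lambda_i$, where $\lambda_1=\beta$, $\lambda_{i+1}=c_1\lambda_i^2$ and $c_1=G''(0)/\max_i\|\psi_i''\|_\infty$. In the maximum norm, the result is a problem with parameter $\beta$. By Theorem 2.1,

$$c_1^{2^k-1}\beta^{2^k}=\lambda_{k+1}\le\|x_1-x^*\|\le t^*-t_1.$$

Comparison with (2.12) gives $\kappa\le2^k$. The Newton method is sharp, by [5] or by the case $m=1$ of the next theorem, and $k$ of its steps have order $2^k$. □

Theorem 2.1 also gives an exact criterion for the positive members of Homeier's family [9],

$$x_{n+1}=x_n-\sum_{i=1}^m\omega_i\,F'(x_n+\tau_i\Delta_n)^{-1}F(x_n). \tag{2.13}$$

**Theorem 2.3.** *Suppose $\omega_i>0$, $\sum\omega_i=1$, $0\le\tau_1<\dots<\tau_m\le1$ and $\tau_1<1$. Then (2.13) is sharp if and only if*

$$\tau_i\le\omega_1+\dots+\omega_{i-1},\qquad 1\le i\le m, \tag{2.14}$$

*where the empty sum is $0$. In that case it converges for every problem with $\beta\le b$.*

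*Proof.* Conditions (A1) and (A2) hold, with $q=1-\sum\omega_i/(2-\tau_i)$.

Suppose the method is sharp. Let $\psi(0)=\psi'(0)=0$ and $|\psi''|\le G''(0)$, and consider the problem $\xi_1=\beta$, $\xi_2=\beta^2\psi(\xi_1/\beta)$ in the maximum norm. The error after one step is

$$\beta^2\Big|\psi(1)-\sum\omega_i\psi'(\tau_i)\Big|=\beta^2\Big|\int_0^1\psi''(\lambda)E(\lambda)\,\mathrm d\lambda\Big|,\qquad E(\lambda)=1-\lambda-\sum_{\tau_i>\lambda}\omega_i.$$

On the other hand, $t^*-t_1=G''(0)\beta^2\int_0^1E+O(\beta^3)$. Apply Theorem 2.1, let $\beta\to0$ and take the supremum over $\psi$. This gives $\int_0^1|E|\le\int_0^1E$. Hence $E\ge0$ almost everywhere, which is (2.14).

Conversely, assume (2.14), and suppose $\|x\|\le t<t^*$ and $\|F(x)\|\le g(t)$. Put

$$\Delta=-F'(x)^{-1}F(x),\qquad y_i=x+\tau_i\Delta,\qquad d_i=-F'(y_i)^{-1}F(x),$$

and let a bar denote the corresponding quantity for $g$ at $t$. By convexity $\bar y_i<t^*$. From (2.1) and the Banach lemma, the inverses exist, $\|\Delta\|\le\bar\Delta$ and $\|d_i\|\le\bar d_i$. The identity $d_i-\Delta=F'(y_i)^{-1}(H'(y_i)-H'(x))\Delta$ also gives $\|d_i-\Delta\|\le\bar d_i-\bar\Delta$.

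Divide $[0,1]$ into consecutive intervals of lengths $\omega_i$. Let $z(\lambda)$ be the polygon with $z(0)=x$ and $z'=d_i$ on the $i$th interval, so that $z(1)=T_F(x)$. On that interval $\lambda\ge\tau_i$, and

$$z(\lambda)-y_i=\int_0^\lambda(z'-\Delta)+(\lambda-\tau_i)\Delta.$$

Hence $\|z(\lambda)-y_i\|\le\bar z(\lambda)-\bar y_i$. With $i$ denoting the index of the current interval, we have

$$F(z(\lambda))=(1-\lambda)F(x)-\int_0^\lambda\big(H'(z)-H'(y_i)\big)d_i,$$

$$g(\bar z(\lambda))=(1-\lambda)g(t)+\int_0^\lambda\big(G'(\bar z)-G'(\bar y_i)\big)\bar d_i.$$

The right-hand side of the second identity is positive, so $\bar z$ never reaches $t^*$. The first identity and (2.1) then give $\|F(z(1))\|\le g(\bar z(1))$.

By induction, $\|x_{n+1}-x_n\|\le t_{n+1}-t_n$ and $\|F(x_n)\|\le g(t_n)$. Since $t_{n+1}-t_n\ge g(t_n)$, we have $t_n\to t^*$, and therefore $x_n\to x^*$. □

## 3. Numerical Examples

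We use the γ-condition with $\gamma=1$. All values below come from closed formulas.

**Example 3.1.** Let $\beta=1/10$. Applied to $g(t)=0$, the method (1.6) gives

$$t_1=\frac{143}{1240}=0.11532\ldots\;>\;t^*=\frac{11-\sqrt{41}}{40}=0.11492\ldots$$

Thus Lemma 2.1 of Ref. [10] and the error estimate in its Theorem 2.1 are false. By our Theorem 2.1, this single overshoot also shows that (1.6) is not sharp.

**Example 3.2.** Let $X=\mathbb R^2$ with the maximum norm, $x_0=0$, $\beta=1/20$ and

$$F(\xi_1,\xi_2)=\Big(\xi_1-\beta,\ \ \xi_2-\frac{2\beta^2}{\pi^2}\Big(1-\cos\frac{\pi\xi_1}\beta\Big)\Big).$$

Since $\|F''\|\le2$, the γ-condition holds. The error after one step is $4\beta^2/\pi^2$ for (1.2), (1.5) and (1.6), and $(2/\pi-4/\pi^2)\beta^2$ for (1.4). Table 1 shows that all three third-order methods violate (1.3), although only (1.6) overshoots on the scalar equation at this step.

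**Table 1:** Error and majorising bound for Example 3.2.

| Method | $\lVert x_1-x^*\rVert$ | $t^*-t_1$ |
|---|---|---|
| (1.2) | $1.01\times10^{-3}$ | $2.96\times10^{-3}$ |
| (1.4) | $5.78\times10^{-4}$ | $2.23\times10^{-4}$ |
| (1.5) | $1.01\times10^{-3}$ | $1.07\times10^{-4}$ |
| (1.6) | $1.01\times10^{-3}$ | $-6.61\times10^{-5}$ |

**Example 3.3.** Let $\beta=3-2\sqrt2$ and $v=(r-t)/(1-r)$. The equation $g(t)=0$ becomes $v^2/(1+v)=0$, with $v_0=\sqrt2-1$. The methods (1.2), (1.5) and (1.6) map $v$ to

$$\frac v{2+v},\qquad \frac{v(4-v)}{12+7v},\qquad \frac{v(4+v-v^2)}{2(2+v)(4+3v)},$$

respectively. The derivative of $v^2/(1+v)$ is increasing and concave for $v>0$, so the result of (1.4) lies between the first two values. All four scalar runs therefore converge.

By Theorem 2.2, each of (1.4), (1.5) and (1.6) must then fail for a finite-dimensional problem with $\alpha$ strictly less than $3-2\sqrt2$: its run is undefined or does not converge to $x^*$. The failure persists if $\Omega$ is reduced to an open ball slightly larger than $\overline{S(x_0,R)}$. Hence the convergence assertion of Theorem 2.1 in Ref. [10] is also false.

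**Example 3.4.** Take $m=2$, $\omega_1=\omega_2=1/2$ and $\tau_1=0$ in (2.13). By Theorem 2.3, the method is sharp exactly when $\tau_2\le1/2$, whereas (1.6) has $\tau_2=1$.

The choice $\omega_i=1/m$, $\tau_i=(i-1)/m$ is sharp for every $m$ and has $\sum\omega_i\tau_i=1/2-1/(2m)$. Sharp methods can thus approach Homeier's third-order condition $\sum\omega_i\tau_i=1/2$ arbitrarily closely, but cannot satisfy it.

## 4. Conclusion

For the methods of Definition 2.2, convergence in all real Banach spaces under the optimal second-derivative criterion forces the majorising error estimates. No such method has higher order than the Newton method with the same number of function values, and within the family of Theorem 2.3 the convergent methods are exactly those satisfying (2.14).

The counterexamples use non-Euclidean norms and have large third derivatives. Our results therefore make no claim about theorems restricted to Hilbert spaces, about hypotheses on higher derivatives, or about methods whose formulas involve norms or inner products.
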